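# High-Confidence Hyperparameter Tuning with Optimal Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papernot and Steinke showed that hyperparameters can be tuned under Rényi differential privacy (RDP) by releasing the best of a random number of training runs. If the search must succeed with probability $1-\beta$, their privacy bound grows as $\log(1/\beta)$, or as $\sqrt{\log(1/\beta)}$ when training satisfies concentrated DP. We show that this growth is inherent in their distributions for the number of runs, but is not inherent in the problem. Under the same assumptions, a new tuning algorithm reduces the two rates to $\sqrt{\log(1/\beta)}$ and $\log\log(1/\beta)$ respectively, with a number of runs subpolynomial in $1/\beta$. We prove matching lower bounds for all tuners that only sample from the training algorithm. This determines the optimal privacy cost for an arbitrary RDP curve up to a constant factor, and with the exact leading constant when the curve is finite at all finite orders.

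## 1 Introduction

A trained model can reveal the records it was trained on. Differential privacy (DP) limits this leakage, and for algorithms such as DP-SGD the guarantee of one training run is often computed with Rényi DP (Mironov, 2017). Choosing hyperparameters takes many runs. Building on Liu and Talwar (2019), Papernot and Steinke (2022) showed that releasing the best of a *random* number $K$ of runs costs far less than composition suggests.

The randomness that protects privacy also makes the search unreliable, because $K$ may come out small. Suppose one run yields a good model with probability at least $1/m$, and we want a good model except with probability $\beta$. With the known distributions for $K$, each reduction in $\beta$ is paid for in privacy.

*How much privacy does a reliable search have to cost?* We answer this question with matching upper and lower bounds.

### 1.1 Our Contributions

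- **We improve the privacy–utility tradeoff of Papernot and Steinke, polynomially under their general hypothesis and exponentially under concentrated DP (zCDP).** For constant $m$, the privacy costs are as follows. The first three rows fix all parameters except $\beta$.

| Base algorithm | Guarantee sought | Previous | This paper (tight) |
|---|---|---|---|
| RDP of order $\lambda$ | RDP of order $\lambda$ | $\log(1/\beta)$ | $\sqrt{\log(1/\beta)}$ |
| zCDP | RDP of order $\lambda$ | $\sqrt{\log(1/\beta)}$ | $\log\log(1/\beta)$ |
| zCDP | zCDP | $\sqrt{\log(1/\beta)}$ | $\log^{1/3}(1/\beta)$ |
| $\rho$-zCDP, $\rho^2\log(1/\beta)\le1$ | zCDP | $\rho\log(1/\beta)$ (composition) | $\rho\sqrt{\log(1/\beta)}$ |

- **We show that these costs are optimal, jointly in $m$ and $\beta$.** The lower bounds allow any stopping rule, any selection rule and any number of runs. We also show that no sharper analysis of the negative binomial, Poisson or binomial distributions can reach the rates in the first three rows.

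### 1.2 Background and Related Work

An algorithm $Q$ is $(\lambda,\varepsilon)$-RDP if $\mathrm D_\lambda(Q(x)\|Q(x'))\le\varepsilon$ for all neighbouring inputs $x,x'$, where
$$\mathrm D_\lambda(P\|P')=\tfrac1{\lambda-1}\log\mathbb E_P\big[(dP/dP')^{\lambda-1}\big].$$
The neighbouring relation is symmetric. The case $\lambda=\infty$ is pure DP. The algorithm is $\rho$-zCDP if it is $(\lambda,\rho\lambda)$-RDP for all $\lambda>1$ (Bun and Steinke, 2016).

Theorem 2 of Papernot and Steinke (2022) takes $Q$ to be $(\lambda,\varepsilon)$-RDP and $(\hat\lambda,\hat\varepsilon)$-RDP, and $K$ to be truncated negative binomial with parameters $\eta>-1$ and $\gamma\in(0,1)$. It shows that the best of $K$ runs is $(\lambda,\varepsilon')$-RDP for
$$\varepsilon'=\varepsilon+(1+\eta)\Big[\Big(1-\frac1{\hat\lambda}\Big)\hat\varepsilon+\frac{\log(1/\gamma)}{\hat\lambda}\Big]+\frac{\log\mathbb E[K]}{\lambda-1}.\tag{1}$$
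They also treat Poisson $K$. Koskela, Redberg and Wang (2024) sharpen the accounting with privacy profiles and add binomial $K$. Xiang et al. (2026) sharpen it with $f$-DP.

Cohen et al. (2023) and Talwar (2025) study the failure probability. Talwar proves that keeping an $\varepsilon$-DP algorithm $O(\varepsilon)$-DP requires $T=\beta^{-\Omega(1)}$ runs. His RDP version, Corollary 3.1, rests on his Proposition 5, which needs an order of at least about $\log(T)/\varepsilon$. (The arXiv text prints this condition reversed in the corollary.) Our Corollary 9 shows that such a condition is necessary.

We use several earlier ideas.

- Hiding a sampling rate and shifting it between neighbouring inputs, as in the sparse vector technique, appears in Cohen et al. (2023) and Ghazi et al. (2025). Chaturvedi, Henzinger and Upadhyay (2026) do this with Poisson rates.
- Zhu and Wang (2020) pay for a threshold shift in Rényi divergence.
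- Bun et al. (2018) use noise with doubly exponential tails at bounded Rényi orders.
- Our lower bounds combine Talwar's iteration of the RDP inequality with three-point examples like those of Papernot and Steinke.

Our additions are the spacing and law of the hidden rate, and a reduction that makes three-point examples hard for every tuner.

## 2 Motivation

Small failure probabilities are needed whenever tuning is a subroutine, since the failures of its calls add up. With a geometric $K$ we must take $\gamma\approx\beta/m$. The search then makes about $m/\beta$ runs, and (1) charges for the logarithm of that number. The cause is the lower tail of $K$: halving the number of runs makes it only a constant factor less likely.

RDP permits much lighter tails. Throughout the paper, let
$$R=\frac{\lambda}{\lambda-1},\qquad B=\log\frac1\beta,\qquad B_2=\log\frac2\beta,\qquad m\ge2,\qquad 0<\beta\le\frac13 .$$
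Note that $B_2\le2B$. An event with probability $p$ on one input and $p^R$ on a neighbour contributes only $p^\lambda p^{R(1-\lambda)}=1$ to the Rényi moment. So a probability can fall from a constant to $\beta$ in about $\log_RB$ steps, where pure DP needs order $B$ steps. We design the number of runs to have such a tail.

## 3 Our Positive Results

### 3.1 Problem Formulation

As in Papernot and Steinke, the base algorithm $Q:\mathcal X^n\to\mathcal Y$ picks random hyperparameters, trains a model and scores it. The range $\mathcal Y$ carries a measurable total order, and larger is better.

**Definition 1 (Reliable Tuner).** A *tuner* draws independent samples from $Q(x)$ and has no other access to $Q$ or $x$. It halts almost surely and returns one of its samples or a symbol $\bot$, which counts as worst. Write $A(x)$ for its output. The tuner is *$(m,\beta)$-reliable* if, for all $Q$, $x$ and $y$,
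$$\mathbb P[Q(x)\ge y]\ge1/m\quad\Longrightarrow\quad\mathbb P[A(x)\ge y]\ge1-\beta .$$

Fix an order $\lambda\in(1,\infty)$ and a privacy assumption on $Q$. Let $\varepsilon^*(m,\beta)$ be the infimum of those $\varepsilon'$ for which some $(m,\beta)$-reliable tuner is $(\lambda,\varepsilon')$-RDP for every $Q$ meeting the assumption. Our upper bounds hold for every $\mathcal Y$, and our lower bounds use $\mathcal Y=\mathbb R$. Unless we say otherwise, implicit constants may depend on $\lambda$ and on the assumption, but not on $m$ or $\beta$.

### 3.2 Strawman approach: choose better parameters for the known distributions

With $\eta=1$ and $\gamma=\beta/m$, bound (1) gives $\varepsilon'=O(\log m+B)$. Under zCDP, optimizing the orders gives $O(\sqrt{\log m+B})$. Neither other parameters nor a better analysis can improve the dependence on $B$.

**Proposition 2.** Suppose $K$ is truncated negative binomial, Poisson or binomial (possibly constant), and the best of $K$ runs is $(m,\beta)$-reliable. As $\beta\to0$, its worst-case RDP parameter of order $\lambda$ is

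- $\Omega(B)$ over $(\hat\lambda,\hat\varepsilon)$-RDP base algorithms, for any $1<\hat\lambda<\infty$ and $\hat\varepsilon>0$;
- $\Omega(\sqrt B)$ over $\rho$-zCDP base algorithms, for any $\rho>0$.

The proof is in Appendix C.4.

### 3.3 Our algorithm for hyperparameter tuning

**Definition 3 (Ladder Tuner).** Fix rates $\mu_0\ge\mu_1\ge\cdots>0$, a random *level* $J\in\{0,1,2,\dots\}$ and an integer $r\ge1$.

1. Draw $J$, then draw $K\sim\mathsf{Poisson}(r\mu_J)$, and run $Q(x)$ independently $K$ times.
2. Draw $I$ uniformly from $\{1,\dots,r\}$. Return the $I$-th best run, or $\bot$ if $K<I$.

Neither $J$ nor $K$ is released. For $r=1$ this is the algorithm of Papernot and Steinke with a new law for $K$. We use $r>1$ only in Theorem 5 and Corollary 6, where it avoids replacing $m$ by $mB_2$.

### 3.4 Main Results

**Theorem 4 (Main Privacy Result).** Let $Q$ be $(\alpha,\varepsilon)$-RDP with $\alpha\in[\lambda,\infty]$. For each $j\ge0$, suppose $Q$ is also $(\hat\lambda_j,\hat\varepsilon_j)$-RDP with $\hat\lambda_j\in(1,\infty]$, and that the nonincreasing rates satisfy
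$$\log\mu_{j+1}=\Big(1-\frac1{\hat\lambda_j}\Big)\big(\log\mu_j-\hat\varepsilon_j\big).\tag{2}$$
Then the ladder tuner with $r=1$ is $(\lambda,\varepsilon')$-RDP for
$$\varepsilon'=\varepsilon+\sup_{j}\Big[\log\frac{\mu_j}{\mu_{j+1}}+\frac1{\hat\lambda_j}\Big]+\frac{\log(1+\mu_0)}{\alpha-1}+\mathrm D_\lambda(J+1\|J).$$
For general $r$, the same holds with the summand $1/\hat\lambda_j$ replaced by a universal constant.

By (2), $\log(\mu_j/\mu_{j+1})=(1-1/\hat\lambda_j)\hat\varepsilon_j+\log(\mu_j)/\hat\lambda_j$. So the bound has the shape of (1) at $\eta=0$, plus a term that depends only on the law of $J$.

We next state the optimal cost. An *RDP curve* is a nondecreasing, left-continuous function $\varepsilon:[\lambda,\infty]\to(0,\infty]$ with $\varepsilon(\lambda)<\infty$. The corresponding assumption is that $Q$ is $(\alpha,\varepsilon(\alpha))$-RDP for all $\alpha\ge\lambda$. Define
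$$\zeta(L)=\min_{\alpha\in[\lambda,\infty]}\Big[\varepsilon(\alpha)+\frac L{\alpha-1}\Big],\qquad L_0=0,\qquad z_n=\zeta(L_n),\qquad L_{n+1}=L_n+z_n .$$
The minimum exists because the curve is lower semicontinuous. Let $n_0$ be the first index with $L_{n_0}\ge\log(2m)$, and put
$$\Gamma(m,\beta)=\min_{n\ge n_0}\big[\,2z_n+R^{\,n_0-n}B\,\big].$$

**Theorem 5 (Optimal Cost for Any RDP Curve).** For every RDP curve, $1+\varepsilon^*(m,\beta)=\Theta(\Gamma(m,\beta))$. If $\varepsilon(\alpha)<\infty$ for all finite $\alpha$, then
$$\varepsilon^*(m,\beta)=(1+o(1))\,\Gamma(m,\beta)\qquad\text{as }\Gamma(m,\beta)\to\infty .$$
Ladder tuners attain both bounds.

The second part covers the RDP curve of DP-SGD. The first part settles the setting of (1).

**Corollary 6 (Two RDP Guarantees).** Assume $(\lambda,\varepsilon)$-RDP and $(\hat\lambda,\hat\varepsilon)$-RDP, with $\lambda\le\hat\lambda<\infty$ and $0<\varepsilon\le\hat\varepsilon$. Let $S=\hat\lambda/(\hat\lambda-1)$ and $\theta=\log S/\log(RS)\le\frac12$. Then
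$$1+\varepsilon^*(m,\beta)=\Theta\big(\log m+(\log m)^{1-\theta}B^{\theta}\big).$$

A single guarantee of order $\lambda$ gives $\theta=1/2$. Under zCDP we have an explicit bound.

**Theorem 7 (Concentrated DP, Fixed Order).** Assume $\rho$-zCDP with $\rho>0$. Some $(m,\beta)$-reliable ladder tuner with $r=1$ is $(\lambda,\varepsilon')$-RDP for
$$\varepsilon'=\rho(\lambda-1)+4\sqrt{\rho\log(mB_2)}+4\rho\big\lceil\log_R(1+B_2)\big\rceil+2\sqrt\rho+\frac{\lambda+1}{\lambda-1}.$$
Both leading constants are optimal: as $m/\beta\to\infty$,
$$\varepsilon^*(m,\beta)=(1+o(1))\Big(4\sqrt{\rho\log m}+4\rho\log_R\log\tfrac1\beta\Big).$$

We may also ask for a guarantee at all orders at once.

**Theorem 8 (Concentrated DP, All Orders).** Let $0<\rho\le1$. Let $\rho^*$ be the infimum of those $\rho'$ for which some $(m,\beta)$-reliable tuner is $\rho'$-zCDP for every $\rho$-zCDP base algorithm. Put $X=\rho\log m$ and $Y=\rho^2B$. With universal constants,
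$$\rho^*=\Theta\big(\min\{X,X^{1/2}\}+\min\{Y^{1/2},Y^{1/3}\}\big).$$
In particular, $\rho^*=\Theta\big(\rho(\log m+\sqrt{\log(1/\beta)})\big)$ when $X,Y\le1$. A ladder tuner with $r=1$ attains the bound.

For a pure DP base algorithm, the gain is in the runtime.

**Corollary 9 (Pure DP).** Assume $(\varepsilon,0)$-DP and fix $\tau>0$. Some $(m,\beta)$-reliable ladder tuner with $r=1$ is $(\lambda,2\varepsilon+\tau)$-RDP and has $\mathbb E[K]=O_\tau\big(m\log^{1+\lambda\varepsilon}(1/\beta)\big)$.

Appendix B proves the upper bounds and Appendix C proves the lower bounds.

### 3.5 Generic Rényi DP Bound for Any Ladder

Theorem 4 follows from a bound that compares level $j$ on one input with level $j+1$ on its neighbour. Let $g_r(t)=\mathbb P[\mathsf{Poisson}(rt)<r]$. This function is decreasing, and $g_1(t)=e^{-t}$.

**Lemma 10 (Generic Bound).** Let $A,A'$ be the output laws of a ladder tuner that samples from distributions $Q,Q'$ respectively. Let $\xi\ge0$. Suppose that
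$$\mu_j\,g_r(\mu_ju)\le e^{\xi}\,\mu_{j+1}\,g_r(\mu_{j+1}u')\qquad\text{for all }j$$
whenever a randomized test accepts with probability $u$ under $Q$ and $u'$ under $Q'$. Then, for every $\alpha\in[\lambda,\infty]$,
$$\mathrm D_\lambda(A\|A')\le\mathrm D_\alpha(Q\|Q')+\xi+\frac{\log(1+\mu_0)}{\alpha-1}+\mathrm D_\lambda(J+1\|J).$$

We use two laws for the level, one for a fixed order and one for all orders.

**Lemma 11 (Laws for the Level).** Let $\tau,s,\sigma>0$.

(a) If $\mathbb P[J=j]\propto\exp(-\tau j-sR^j)$, then $\mathbb P[J\ge k]\le e^{-s(R^k-1)}$. Moreover $\mathrm D_\lambda(J+1\|J)\to\tau$ as $s\to0$, and for $\tau=1$ we have $\mathrm D_\lambda(J+1\|J)\le1+\frac{s+1}{\lambda-1}$.

(b) If $\mathbb P[J=j]\propto\exp(-j^2/\sigma^2)$, then $\mathbb P[J\ge k]\le e^{-k^2/\sigma^2}$. Moreover $\mathrm D_\lambda(J+1\|J)\le2\lambda/\sigma^2+3/\sigma$ for all $\lambda>1$.

### 3.6 Utility and Runtime of the Ladder Tuner

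**Lemma 12 (Reliability).** Suppose $\mathbb P[J>k]\le\beta/2$. The ladder tuner is $(m,\beta)$-reliable if $r=1$ and $\mu_k\ge mB_2$. It is also $(m,\beta)$-reliable if $r\ge4B_2$ and $\mu_k\ge2m$.

The number of runs is stochastically dominated by $\mathsf{Poisson}(r\mu_0)$. For fixed $m$, our constructions have $r\mu_0=\exp(O(B^\theta))$ in Corollary 6 and $r\mu_0=\exp(O(\log^2B))$ in Theorem 7. Both are subpolynomial in $1/\beta$.

For example, take a $\rho$-zCDP base algorithm and $\beta=1/m$, and let $m\to\infty$. The geometric distribution uses $m^2$ runs in expectation, and (1) gives $\varepsilon'=(6\sqrt2+o(1))\sqrt{\rho\log m}$. Theorem 7 uses $m^{1+o(1)}$ runs and gives the optimal $(4+o(1))\sqrt{\rho\log m}$.

## 4 Conclusion

Under Rényi DP, a reliable search costs much less than the known distributions for the number of runs suggest. The optimal cost is attained by hiding the sampling rate on a ladder. The spacing of the ladder comes from the RDP curve of the base algorithm, and the law of the level comes from the guarantee we want.

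**Limitations.** Our gains are asymptotic. We do not claim smaller numerical bounds than (1) at moderate $\beta$, or a better $(\varepsilon,\delta)$ guarantee when $\delta\ll\beta$. The lower bounds concern tuners in the sense of Definition 1. They do not cover methods that choose hyperparameters themselves, train on modified datasets, or inspect the training algorithm. We have not shown that our numbers of runs are optimal.

## A Further Background

We use these standard facts (van Erven and Harremoës, 2014).

- $\mathrm D_\alpha$ is nondecreasing in $\alpha$, and $\mathrm D_1$ is the KL divergence.
- $\mathrm D_\alpha$ does not increase under postprocessing, and it is lower semicontinuous in the pair of distributions.
- For $1<\alpha<\infty$, the moment $e^{(\alpha-1)\mathrm D_\alpha}$ is jointly convex.

We also use Proposition 10 of Mironov (2017). If $\mathrm D_\alpha(P\|P')\le\varepsilon$ and a randomized test accepts with probabilities $p$ and $p'$ under $P$ and $P'$, then
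$$p\le(e^{\varepsilon}p')^{1-1/\alpha}.\tag{3}$$

## B Proofs from Section 3

### B.1 Proof of the Generic Bound and the Main Privacy Result

*Proof of Lemma 10.* Let $A_j,A'_j$ be the output laws given $J=j$. Break ties by giving each run an independent uniform label in $[0,1]$, with smaller labels winning. A fresh run beats a run with value $y$ and label $t$ with probability
$$u(y,t)=Q(>y)+t\,Q(\{y\}).$$
Define $u'(y,t)$ likewise from $Q'$. These are the acceptance probabilities of a single test.

Given $K=k$, a run with value $y$ and label $t$ is returned with probability $\frac1r\mathbb P[\mathsf{Binomial}(k-1,u(y,t))<r]$. At level $j$ we have $k\,\mathbb P[K=k]=r\mu_j\,\mathbb P[K=k-1]$. Summing over the runs and over $k$, Poisson thinning gives
$$A_j(dy)=Q(dy)\int_0^1\mu_j\,g_r\big(\mu_ju(y,t)\big)\,dt\qquad\text{on }\mathcal Y,$$
and likewise for $A'_j$. In particular $A_j\le\mu_0Q$ on $\mathcal Y$. The probability of $\bot$ is independent of the data and decreasing in the rate, so $A_j(\bot)\le A'_{j+1}(\bot)$.

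We may assume $\mathrm D_\alpha(Q\|Q')<\infty$. Let $h=dQ/dQ'$ and $h(\bot)=1$. The hypothesis gives $dA_j/dA'_{j+1}\le e^\xi h$. For finite $\alpha$, therefore,
$$e^{(\alpha-1)\mathrm D_\alpha(A_j\|A'_{j+1})}\le e^{(\alpha-1)\xi}\,\mathbb E_{A_j}[h^{\alpha-1}]\le e^{(\alpha-1)\xi}(1+\mu_0)\,e^{(\alpha-1)\mathrm D_\alpha(Q\|Q')}.$$
By monotonicity in the order,
$$\mathrm D_\lambda(A_j\|A'_{j+1})\le d:=\mathrm D_\alpha(Q\|Q')+\xi+\frac{\log(1+\mu_0)}{\alpha-1}.$$
For $\alpha=\infty$ this follows directly from the density bound.

Now $A$ is a marginal of the law of $(J+1,\text{output})$ under $Q$, and $A'$ is a marginal of the law of $(J,\text{output})$ under $Q'$. With $\pi_j=\mathbb P[J=j]$, postprocessing gives
$$e^{(\lambda-1)\mathrm D_\lambda(A\|A')}\le\sum_{j\ge0}\pi_j^\lambda\pi_{j+1}^{1-\lambda}e^{(\lambda-1)\mathrm D_\lambda(A_j\|A'_{j+1})}\le e^{(\lambda-1)(d+\mathrm D_\lambda(J+1\|J))}.\qquad\square$$

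*Proof of Theorem 4.* Let $u,u'$ be the acceptance probabilities of a test on neighbouring inputs. Put $t=\mu_ju$ and $t'=\mu_{j+1}u'$. By (2) and (3), $t'\le t^{1-1/\hat\lambda_j}$.

The AM–GM inequality then gives $t'\le t+1/\hat\lambda_j$, so $g_1(t)\le e^{1/\hat\lambda_j}g_1(t')$.

For general $r$ we use $t'\le\max\{t,1\}$, which gives $g_r(t)\le g_r(t')/g_r(1)$. The numbers $g_r(1)$ are positive and tend to $1/2$ by the central limit theorem, so they have a positive lower bound.

In both cases Lemma 10 gives the result. $\square$

### B.2 Levels and Reliability

*Proof of Lemma 11.* In both cases $\pi_j\propto e^{-a_j}$ with $a_j$ convex in $j$. So $a_{j+k}-a_j\ge a_k-a_0$, and summing over $j$ gives $\mathbb P[J\ge k]\le e^{-(a_k-a_0)}$. This proves the tail bounds.

(a) Since $(\lambda-1)R^{j+1}=\lambda R^j$, the terms in $s$ cancel in the exponent of $\pi_j^\lambda\pi_{j+1}^{1-\lambda}$. Hence
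$$\mathrm D_\lambda(J+1\|J)=\tau+\frac1{\lambda-1}\log\frac{\sum_je^{-\tau j}}{\sum_je^{-\tau j-sR^j}}.$$
The ratio tends to $1$ as $s\to0$. For $\tau=1$, its numerator is at most $e$ and its denominator is at least $e^{-s}$.

(b) By the tail bound, $J^2/\sigma^2$ is stochastically dominated by a standard exponential variable, so $\mathbb E[e^{J^2/(2\sigma^2)}]\le2$. Using $2(\alpha-1)J\le J^2/2+2(\alpha-1)^2$, we get
$$\mathrm D_\alpha(J+1\|J)=\frac{\log\mathbb E\big[e^{(\alpha-1)(2J+1)/\sigma^2}\big]}{\alpha-1}\le\frac{2\alpha}{\sigma^2}+\frac{\log2}{\alpha-1}.$$
Take $\alpha=\lambda+\sigma$ and use monotonicity. $\square$

*Proof of Lemma 12.* The tuner succeeds if at least $r$ runs are $\ge y$. At any level $j\le k$, this fails with probability at most $g_r(\mu_k/m)$. We have $g_1(B_2)=\beta/2$. For $r\ge4B_2$, Markov's inequality applied to $2^{-\mathsf{Poisson}(2r)}$ gives $g_r(2)\le(2/e)^r\le\beta/2$. $\square$

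### B.3 Upper Bounds for RDP Curves and Pure DP

The function $\zeta$ is concave and nondecreasing, with slope at most $1/(\lambda-1)$ and $\zeta(0)=\varepsilon(\lambda)$. Hence
$$\varepsilon(\lambda)\le z_n\le z_{n+1}\le Rz_n.\tag{4}$$
If the curve is finite at all finite orders, then $\zeta(L)=o(L)$. Concavity then gives $z_{n+1}/z_n\le L_{n+1}/L_n\to1$. In that case, for each fixed $i$ and $c>0$,
$$z_{n+i}\le(1+c)z_n+O_{i,c}(1)\qquad\text{for all }n.\tag{5}$$

*Upper bounds in Theorem 5.* Fix $n\ge n_0$, and let $\alpha_i$ attain the minimum in $\zeta(L_i)$. Then $L_i=(1-1/\alpha_i)(L_{i+1}-\varepsilon(\alpha_i))$. So the rates given by $\log\mu_j=L_{n-j}$ for $0\le j\le n$ satisfy (2).

Continue past $j=n$ using (2) with the guarantee $(\lambda,\varepsilon(\lambda))$. The further decrements of $\log\mu_j$ are $\varepsilon(\lambda)/R,\ \varepsilon(\lambda)/R^2,\dots$. Thus every decrement lies in $(0,z_n]$.

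Take $r=\lceil4B_2\rceil$, and take $J$ from Lemma 11(a) with $\tau=1$ and $s=2(\lambda-1)R^{n_0-n}B$. Then $s(R^{n-n_0+1}-1)\ge2B\ge B_2$ and $\mu_{n-n_0}\ge2m$, so Lemma 12 gives reliability. Theorem 4 with $\alpha=\alpha_n$ gives
$$\varepsilon^*\le2z_n+2R^{n_0-n}B+O(1).\tag{6}$$

At the index $n$ attaining $\Gamma$, this is $O(\Gamma)$, since $\Gamma\ge2\varepsilon(\lambda)$. For the second part, apply (6) at $n+i$, where $i$ is fixed with $R^i\ge2$. By (5), $\varepsilon^*\le(1+c)\Gamma+O_c(1)$ for every $c>0$. $\square$

*Proof of Corollary 6 from Theorem 5.* The curve equals $\varepsilon$ at $\lambda$, equals $\hat\varepsilon$ on $(\lambda,\hat\lambda]$, and is infinite beyond $\hat\lambda$. So $\zeta(L)-L/(\hat\lambda-1)\in[\varepsilon,\hat\varepsilon]$. It follows that $1+L_n$ and $z_n$ are both $\Theta(S^n)$, and that $S^{n_0}=\Theta(\log m)$. Therefore
$$\Gamma=\Theta\Big(\min_{i\ge0}\big[S^i\log m+R^{-i}B\big]\Big).$$
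If $B\le\log m$, this is $\Theta(\log m)$. Otherwise the two terms balance at $(RS)^i=\Theta(B/\log m)$, which gives $\Theta((\log m)^{1-\theta}B^\theta)$. $\square$

*Proof of Corollary 9.* Take $\alpha=\hat\lambda_j=\infty$ and $\mu_j=\mu_0e^{-j\varepsilon}$. Use Lemma 11(a) with $\tau/2$ in place of $\tau$, and with $s$ small enough that $\mathrm D_\lambda(J+1\|J)\le\tau$. Theorem 4 gives the privacy bound.

Let $k=\lceil\log_R(1+B_2/s)\rceil$ and $\mu_0=mB_2e^{k\varepsilon}$. Lemma 12 gives reliability. Since $1/\log R\le\lambda$, we have $\mathbb E[K]\le\mu_0=O_\tau(mB^{1+\lambda\varepsilon})$. $\square$

### B.4 Upper Bounds for Concentrated DP

Fix an integer $n\ge1$ and put
$$w=\sqrt{\log(mB_2)}\ge1,\qquad w_j=w+\max\{n-j,1\}\sqrt\rho .$$
Define the rates by $\log\mu_0=w_0^2$ and (2), with $\hat\lambda_j=w_j/\sqrt\rho>1$ and $\hat\varepsilon_j=\rho\hat\lambda_j$.

By induction, $\log\mu_{j+1}=(w_j-\sqrt\rho)^2$ for $j<n$, so $\mu_n=mB_2$. From $j=n-1$ onward, (2) iterates one increasing affine map, so the rates keep decreasing. Thus $\log\mu_j\le w_j^2$ for all $j$, and
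$$\log\frac{\mu_j}{\mu_{j+1}}+\frac1{\hat\lambda_j}=\rho(\hat\lambda_j-1)+\frac{1+\log\mu_j}{\hat\lambda_j}\le2\sqrt\rho\,w_0-\rho+\sqrt\rho .$$
For $\alpha=\lambda+w_0/\sqrt\rho$ we have
$$\rho\alpha+\frac{\log(1+\mu_0)}{\alpha-1}\le\rho\lambda+2\sqrt\rho\,w_0+\sqrt\rho .$$
The rates do not depend on $\lambda$. So Theorem 4 with $r=1$ gives, for every $\lambda>1$,
$$\varepsilon'(\lambda)\le\rho(\lambda-1)+4\sqrt\rho\,w+4\rho n+2\sqrt\rho+\mathrm D_\lambda(J+1\|J).\tag{7}$$
By Lemma 12, the tuner is reliable if $\mathbb P[J>n]\le\beta/2$.

*Upper bound in Theorem 7.* Use (7) with $n=\lceil\log_R(1+B_2)\rceil$ and Lemma 11(a) with $\tau=s=1$. This gives the explicit bound. It exceeds $4\sqrt{\rho\log m}+4\rho\log_RB$ by $O(1+\sqrt{\log B})$, which is of lower order. $\square$

*Upper bound in Theorem 8.* All constants in this proof are universal. Let $V=\min\{Y^{1/2},Y^{1/3}\}$. Use Lemma 11(b) with $\sigma=V^{-1/2}$, and take $n=\lceil\sigma\sqrt{B_2}\rceil$. We have
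$$\rho\le V,\qquad\rho\log B_2=O(\rho B^{1/3})=O(V),\qquad\rho n\le\rho+\sqrt{2Y/V}=O(V+\sqrt V).$$
So (7) gives $\varepsilon'(\lambda)=O(\lambda V+\sqrt V+\sqrt X)$ for all $\lambda>1$. Put $t=\sqrt{X+V}$. If $t\ge1$, this is $\lambda\cdot O(V+\min\{X,\sqrt X\})$, as required.

Suppose $t<1$. We know $\varepsilon'(\lambda)=O(t+t^2\lambda)$ and must show the bound $O(t^2\lambda)$. This is immediate for $\lambda\ge1/t$. For smaller orders we use a standard moment argument, in the spirit of Bun and Steinke (2016).

Let $Z=\log(dA/dA')$ for neighbouring inputs, and take expectations under $A'$. The bounds on $\mathrm D_{2/t}(A\|A')$ and $\mathrm D_{1+2/t}(A'\|A)$ give $\mathbb E[e^{2|Z|/t}]=O(1)$. The function $z\mapsto e^{\lambda z}-\lambda e^z+\lambda-1$ vanishes at $0$, and its derivative is at most $\lambda(\lambda-1)|z|e^{\lambda|z|}$ in absolute value. Since $\mathbb E[e^Z]=1$, for $1<\lambda<1/t$ we obtain
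$$e^{(\lambda-1)\mathrm D_\lambda(A\|A')}-1\le\lambda(\lambda-1)\,\mathbb E\big[\tfrac12Z^2e^{\lambda|Z|}\big]\le\lambda(\lambda-1)\,t^2\,\mathbb E\big[e^{2|Z|/t}\big].$$
Hence $\mathrm D_\lambda(A\|A')=O(t^2\lambda)$. $\square$

## C Negative Results

### C.1 Reduction to three-point distributions

Write $T(u,\kappa)=(1-u,\,u\kappa,\,u(1-\kappa))$. Call a pair of distributions *admissible* if it satisfies the Rényi bounds assumed of $Q$, in both directions.

Fix a tuner. Let $\phi(u)$ be the probability that it returns $0$ or $\bot$ when its samples come from
$$P_u=(1-u)\,\delta_0+u\cdot\mathsf{Uniform}[1,2).$$
Put $b(u)=\log(1/\phi(u))$. Reliability gives $b(u)\ge B$ for $u\ge1/m$.

**Lemma 13.** If $T(u,\kappa)$ and $T(u',\kappa')$ form an admissible pair, then $T(1-\phi(u),\kappa)$ and $T(1-\phi(u'),\kappa')$ satisfy every finite-order RDP guarantee of the tuner, in both directions.

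*Proof.* Split $[1,2)$ into $N$ equal cells, and split each cell into two halves. A string $\omega\in\{0,1\}^N$ *marks* one half of each cell. Postprocess the three outcomes of $T$ into, respectively, the point $0$, a uniform marked point and a uniform unmarked point. This gives an admissible pair $Q_\omega,Q'_\omega$. The base algorithm with law $Q_\omega$ on one input and $Q'_\omega$ on all other inputs meets the privacy assumption.

Classify the tuner's output as "$0$ or $\bot$", "marked" or "unmarked", and average over uniform $\omega$. By postprocessing and convexity, the resulting pair of three-point laws satisfies the tuner's guarantee.

We compute its limit as $N\to\infty$. Under $Q_\omega$, a nonzero sample has a uniform cell and an independent $\mathsf{Bernoulli}(\kappa)$ mark. If the cell has not been visited before, its bit of $\omega$ is fresh. The position of the sample is then uniform in the cell and independent of its mark.

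So the first $k$ samples and their marks are within total variation $k^2/N$ of $k$ independent samples from $P_u$ with independent marks. In the latter experiment, the classified output has law $T(1-\phi(u),\kappa)$. The tuner halts almost surely, so letting $N\to\infty$ and then $k\to\infty$ proves convergence to this law. The same argument applies to $Q'_\omega$, and lower semicontinuity finishes the proof. $\square$

Suppose now that the tuner is $(m,\beta)$-reliable and $(\lambda,\varepsilon')$-RDP. Put $\bar\varepsilon=\varepsilon'+R\log4$. Call $u\to u'$ a *step* if $T(u,\frac12)$ and $T(u',\frac12)$ form an admissible pair. We draw two consequences.

**(I)** *If $u$ is reached from some mass $\ge1/m$ in at most $i$ steps, and either $i=0$ or $R^{-i}B\ge\lambda\bar\varepsilon$, then $\phi(u)\le\frac12$.*

Indeed, for one step, Lemma 13 and (3) give $b(u')\ge(b(u)-\varepsilon')/R$. Equivalently,
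$$b(u')+(\lambda-1)\varepsilon'\ge\big(b(u)+(\lambda-1)\varepsilon'\big)/R .$$
After $i$ steps, $b\ge R^{-i}B-(\lambda-1)\varepsilon'$, which is at least $\log2$ when $R^{-i}B\ge\lambda\bar\varepsilon$. The case $i=0$ is reliability.

**(II)** *If $\phi(u)\le\frac12$ and the pair $T(u,\frac12),T(u',\kappa')$ is admissible, then $\bar\varepsilon\ge\log(1/\kappa')$.*

Indeed, Lemma 13 and (3), applied to the second coordinate, give $\frac14\le(e^{\varepsilon'}\kappa')^{1/R}$.

In words, (I) says that a private and reliable tuner must also find outputs much rarer than $1/m$, and (II) says that returning such rare outputs costs privacy.

### C.2 Lower bound for any RDP curve

*Lower bounds in Theorem 5.* Fix $v\in(0,\frac14]$ with $(1-2v)^{-R}\le e^{\varepsilon(\lambda)}$, and put $p_j=ve^{-L_j}$.

Consider two three-point distributions whose second coordinates are $p_i$ and $p_{i'}$ with $|i-i'|\le1$, and whose third coordinates have the same form. We claim that they are an admissible pair. For finite $\alpha\ge\lambda$, let $M=e^{(\alpha-1)\varepsilon(\alpha)}$.

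- Each of the last two coordinates contributes at most $vM$ to the Rényi moment, because $p_i^\alpha p_{i+1}^{1-\alpha}=ve^{-L_i+(\alpha-1)z_i}\le vM$, and the other cases contribute at most $v$.
- The first coordinate contributes at most $(1-2v)^{1-\alpha}\le(1-2v)M$, because $\alpha/R\le\alpha-1$.

The moment is therefore at most $M$. The order $\infty$ follows by taking a limit. This proves the claim, and in particular $2p_j\to2p_{j+1}$ is a step.

Fix an integer $k$ with $(k-1)\varepsilon(\lambda)\ge\log(1/v)$. Let $n\ge n_0$ be the least integer with
$$R^{n_0-n}B\le R^k\lambda\bar\varepsilon.\tag{8}$$
We show that
$$n\le k\qquad\text{or}\qquad2z_{n-k-1}\le\bar\varepsilon.\tag{9}$$
Suppose $n>k$ and put $j=n-k$. We count the steps needed to reach $2p_j$.

- If $n_0\ge k$, then $L_{n_0-k}\le L_{n_0-1}-\log(1/v)<\log(2mv)$. So $2p_{n_0-k}\ge1/m$, and $n-n_0$ steps suffice.
- If $n_0<k$, start at $\frac12\ge1/m$ and move to $2p_0=2v$ by $k$ equal changes of log-odds. Each change is at most $\varepsilon(\lambda)$, so it satisfies pure $\varepsilon(\lambda)$-DP and is a step. In total, $k+j\le n-n_0+k-1$ steps suffice.

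If $n=n_0$, the first case applies with zero steps. If $n>n_0$, minimality in (8) gives $R^{-(n-n_0+k-1)}B>\lambda\bar\varepsilon$. Either way, (I) gives $\phi(2p_j)\le\frac12$.

Now apply (II) to the pair whose last two coordinates are $(p_j,p_j)$ and $(p_{j+1},p_{j-1})$. This gives $\bar\varepsilon\ge\log(p_{j-1}/p_{j+1})\ge2z_{j-1}$, which proves (9).

By (4), (8) and (9),
$$\Gamma\le2z_n+R^k\lambda\bar\varepsilon=O(1+\varepsilon').$$
For the second part, fix $c>0$ and choose $i$ with $R^{k-i}\lambda\le c$. By (5), (8) and (9),
$$\Gamma\le2z_{n+i}+R^{n_0-n-i}B\le(1+2c)\,\bar\varepsilon+O_c(1).\qquad\square$$

### C.3 Lower bounds for concentrated DP

Every hard instance here is a postprocessing of the $\rho$-zCDP pair $\mathcal N(0,1),\mathcal N(\nu,1)$, where $\nu=\sqrt{2\rho}$. Let $\bar\Phi$ be the standard Gaussian upper tail. Define $t_0\ge0$ by $\bar\Phi(t_0)=1/m$, and let $u_j=\bar\Phi(t_0+j\nu)$.

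Thresholding shows that $u_j\to u_{j+1}$ is a step. The bound $\bar\Phi(t_0)\ge e^{-(t_0+1)^2/2}/\sqrt{2\pi}$ gives $t_0\ge\sqrt{2\log m}-3$.

Define $s_j$ by $2\bar\Phi(s_j)=u_j$. Then $s_j\ge\max\{t_0+j\nu,\frac23\}$. The events $(-\infty,-s_j)$ and $(s_j,\infty)$ yield an admissible pair $T(u_j,\frac12),T(u',\kappa_j)$ with
$$\frac{1-\kappa_j}{\kappa_j}=\frac{\bar\Phi(s_j-\nu)}{\bar\Phi(s_j+\nu)}\ge e^{2\nu s_j}.\tag{10}$$
The inequality follows by integrating $-(\log\bar\Phi)'(s)\ge s$.

*Lower bound in Theorem 7.* Take $j=\max\{0,\lfloor\log_R(B/(\lambda\bar\varepsilon))\rfloor\}$. By (I), (II) and (10),
$$\bar\varepsilon\ge2\nu(t_0+j\nu)\ge4\sqrt{\rho\log m}+4\rho\log_RB-4\rho\log_R\bar\varepsilon-O(1).$$
This forces $\bar\varepsilon\to\infty$ as $m/\beta\to\infty$. The claim follows because $\log\bar\varepsilon=o(\bar\varepsilon)$. $\square$

*Lower bound in Theorem 8.* All constants in this proof are universal. Let the tuner be reliable and $\rho'$-zCDP. If $\phi(u_j)\le\frac12$, then Lemma 13, the chain rule for KL divergence and (10) give
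$$\rho'\ge\tfrac12\,\mathrm D_1\big(\mathsf{Bernoulli}(\tfrac12)\,\big\|\,\mathsf{Bernoulli}(\kappa_j)\big)\ge\tfrac12\log\cosh(\nu s_j)\ge\tfrac16\min\{\nu s_j,(\nu s_j)^2\}.\tag{11}$$
For $j=0$ we have $s_0=\Omega(\sqrt{\log m})$, so $\rho'=\Omega(\min\{X,X^{1/2}\})$.

For the other term, we claim that each step satisfies $\sqrt{b(u')}\ge\sqrt{b(u)}-\sqrt{\rho'}$. This is trivial if $b(u)\le\rho'$. Otherwise it follows from Lemma 13 and (3) at order $\sqrt{b(u)/\rho'}$, or at any order if $b(u)=\infty$.

Let $j=\lfloor\frac15\sqrt{B/\rho'}\rfloor$. Then $b(u_j)\ge\frac{16}{25}\log3>\log2$, so (11) applies.

- If $j=0$, then $\rho'>B/25\ge Y^{1/3}/25$.
- If $j\ge1$, then $\nu s_j\ge2\rho j\ge\frac15\sqrt{Y/\rho'}$, and (11) gives $\rho'=\Omega(\min\{\sqrt{Y/\rho'},Y/\rho'\})$.

In both cases $\rho'=\Omega(\min\{Y^{1/2},Y^{1/3}\})$. $\square$

### C.4 Why the earlier distributions cannot match these rates

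*Proof of Proposition 2.* Let $\chi=1$ under $(\hat\lambda,\hat\varepsilon)$-RDP and $\chi=\frac12$ under zCDP. For all small $u$ there is an admissible pair
$$(u,\,u,\,1-2u),\quad(u^+,\,u^-,\,1-u^+-u^-)\qquad\text{with}\quad u^-\le u,\quad\log\frac{u^+}u=\Omega\Big(\log^\chi\frac1u\Big).\tag{12}$$
Under zCDP, use the two Gaussian tails as in C.3. Under RDP, take $u^-=u$ and $u^+=u^{1-1/(2\hat\lambda)}$; both divergences of order $\hat\lambda$ then tend to $0$ with $u$. Fix a constant $u_*\le1/(8R)$ such that (12) holds with $u^+\ge8Ru$ for all $u\le u_*$.

For the best of $K$ runs, $\phi(u)=\mathbb E[(1-u)^K]$. Reliability gives $\phi(\frac12)\le\beta$.

**Poisson or binomial with mean $\mu$.** Here $b(u)\ge\mu u$ always, and $b(u)\le2\mu u$ for $u\le\frac12$. So $\mu\ge B$. The step $u_*^+\to u_*$ gives
$$\varepsilon'\ge b(u_*^+)-Rb(u_*)\ge6Ru_*\mu=\Omega(B).$$

**Truncated negative binomial.** Put $a=1+\eta$, $c=\gamma/(1-\gamma)$ and $\Lambda=\log(1/\gamma)=\log(1+1/c)$. The generating function of $K$ (Papernot and Steinke, 2022, Section 3.5) shows that $\psi=-\phi'$ is the decreasing probability density
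$$\psi(s)=\psi(0)\,(1+s/c)^{-a}\qquad\text{on }[0,1].$$
Hence $\psi(1)\le2\phi(\frac12)\le2\beta$. Since $\psi(0)\ge1$, we get $a\Lambda\ge B-\log2$.

*Case $a<1$.* Here $\psi(s)\le\psi(1)/s$, so $\phi(s)\le2\beta\log(1/s)$. Thus $\phi(2u)\le\frac12$ for $2u=e^{-1/(4\beta)}$. Applying (II) to (12), with $\kappa'\le u/u^+$, gives $\bar\varepsilon=\Omega(\beta^{-\chi})$, which is more than we need.

*Case $a\ge1$.* Take $u=u_*\min\{c,1\}$, and order the outcomes in (12) from best to worst. The best of $K$ runs is the middle outcome with probability at least $u\psi(2u)$ under the first distribution, and at most $u\psi(u^+)$ under the second. By (3),
$$\varepsilon'\ge a\Big[\log\Big(1+\frac{u^+}c\Big)-R\log\Big(1+\frac{2u}c\Big)\Big]+(R-1)\log\big(u\psi(0)\big).$$
Since $1=\int_0^1\psi\le\psi(0)c\Lambda$, we have $u\psi(0)\ge u_*/(1+\Lambda)$. So the last term is at least $-O(\log(2+\Lambda))$.

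Because $u^+\ge8Ru$ and $8Ru/c\le1$, the bracket is at least $2Ru/c=\Omega(\min\{1,\Lambda\})$. For $c\le1$ it is also at least $\log(u^+/u)-O(1)=\Omega(\Lambda^\chi)-O(1)$. So the bracket is $\Omega(\min\{\Lambda,\Lambda^\chi\})$. As $a\ge1$, we conclude that
$$\varepsilon'\ge\Omega\big(\min\{a\Lambda,(a\Lambda)^\chi\}\big)-O(1)=\Omega(B^\chi).\qquad\square$$
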